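\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}
\title{On the Closure of Logistic Autoregressive Models\\ for Categorical Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove that every stationary time series with $N$ categories is a limit, in the sense of finite-dimensional distributions, of multinomial logistic autoregressions of finite order. No interaction terms, hidden states or covariates are needed, but the order and the coefficients may be large. For $N\geq3$, the law of $k$ consecutive observations is reproduced within $\eps$ by a model whose order is polynomial in $N^k/\eps$. For binary series, a polynomial number of parameters in $2^k/\eps$ suffices if the log-odds follow a GARCH-type recursion. Consequently, a test of the logistic autoregressive hypothesis which is valid for all orders has trivial power against every stationary alternative. We also show that, without a latent recursion, an order exponential in $k$ is necessary in the worst case, and that the entropy rate cannot in general be approximated as well.
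\end{abstract}

\section{Introduction}

This article identifies the stationary categorical time series that can be approximated by logistic autoregressions. In these models the next observation is conditionally multinomial, and its log-odds are an affine function of past observations, possibly through a latent process defined by a GARCH-type recursion. They are the standard regression models for nominal time series; see Kaufmann (1987), Kedem and Fokianos (2002) and Moysiadis and Fokianos (2014). Their advantage over unrestricted Markov chains is that the number of parameters grows only linearly with the order. The price seems high, since lagged values never interact. For instance, the binary chain in which $Y_t=Y_{t-1}+Y_{t-2}$ modulo 2 with probability $0.9$ is not a logistic autoregression of any order.

The probabilistic theory of these models is well developed. Fokianos and Truquet (2019) proved stationarity and ergodicity under a contraction condition on the latent recursion, and motivated such recursions by their ability to describe complicated data with few parameters. Their results on covariates were extended by Truquet (2020), Debaly and Truquet (2021) and Doukhan et al.\ (2023). This literature tells us when a model defines a stationary process. It does not tell us which processes are obtained, and hence what is assumed about the data when a logistic autoregression of unspecified order is postulated.

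We show that, as far as any finite sample can tell, nothing is assumed beyond stationarity. Logistic autoregressions of finite order are dense in the set of all stationary categorical processes, for convergence of finite-dimensional distributions. The approximating models have large coefficients and nearly periodic paths. Some loss of this kind is unavoidable: for the chain above, they must have a strictly smaller entropy rate than the target.

The closest earlier work is that of Bickel and B\"uhlmann (1996, 1997), who posed the same question for linear processes. They found an unexpectedly large closure and pointed out its consequences for testing. Density of periodic processes goes back to Parthasarathy (1961), and Loh (2024) used such results to show that ergodicity is not testable. In machine learning, linear next-token predictors are known to simulate circuits when they are given a prompt and may write intermediate symbols; see Malach (2024), Joshi et al.\ (2025) and the review in Doron-Arad et al.\ (2026). Those results do not apply to the stationary law, which has no prompt and in which every symbol counts as output. In statistical mechanics, De las Cuevas and Cubitt (2016) simulate arbitrary spin models by pair interactions, using auxiliary spins and couplings that vary from site to site. Translation-invariant interactions with prescribed ground states or marginals are in general many-body; see van Enter et al.\ (2020), who treat Sturmian sequences with essentially two-body interactions, and Goldstein et al.\ (2017). To our knowledge, the density theorem proved here is new.

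The proofs use several classical tools: the systematic Gibbs sampler (Geman and Geman, 1984), the fact that $j(j-1)\geq0$ for integers $j$, which underlies the hypermetric inequalities (Deza and Laurent, 1997), integer sets with distinct sums (Bose and Chowla, 1962), and the tree formula for invariant laws (Freidlin and Wentzell, 2012). Palindromic coefficients appear, for deterministic threshold recursions, in Cosnard et al.\ (1988). There are two new ingredients. The first is a way of marking an arbitrary periodic word by a few defects, so that it is determined by its pair correlations, up to shifts and, in the binary case, time reversal. The second is a slowly varying latent process which selects the direction of time.

Section~\ref{sec:pal} states the main result, Theorem~\ref{main}, and proves it for three or more categories and for reversible binary series. It also shows that finitely many autocovariances can be matched exactly, under a positivity assumption. Section~\ref{sec:lat} treats general binary series by means of a latent process. Section~\ref{sec:stat} contains the consequences for testing and the two limitations mentioned in the abstract.

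\section{Logistic autoregressive models of finite order}\label{sec:pal}

\subsection{A general result}

Code $N\geq2$ categories by $E=\{e_1,\ldots,e_{N-1},\mathbf 0\}\subset\R^{N-1}$, where the $e_j$ form the canonical basis. Let $\mathcal F_t=\sigma(Y_s:s\leq t)$. We consider processes $(Y_t)_{t\in\Z}$ such that
\begin{equation}\label{link}
\P(Y_t=y\mid\mathcal F_{t-1})=\frac{\exp(y'\lambda_t)}{\sum_{z\in E}\exp(z'\lambda_t)},\qquad y\in E.
\end{equation}
A \emph{logistic autoregression of order $p$} is the stationary solution of (\ref{link}) with
\begin{equation}\label{ar}
\lambda_t=d+\sum_{j=1}^pA_jY_{t-j},
\end{equation}
where $d$ is a vector and the $A_j$ are square matrices. This solution exists and is unique, since the model is a Markov chain of order $p$ with positive transition probabilities. We call the model \emph{palindromic} if $A_{p+1-j}=A_j'$ for all $j$.

For a stationary law $P$ on $E^\Z$, let $P_k$ be the law of $(Y_1,\ldots,Y_k)$, and put
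$$\Delta_k(P,Q)=\max_{A\subset E^k}|P_k(A)-Q_k(A)|.$$
Weak convergence of stationary laws means convergence in $\Delta_k$ for every $k$.

\begin{theo}\label{main}
Let $N\geq2$. For every stationary law $Q$ on $E^\Z$, every $k\geq1$ and every $\eps>0$, there is a logistic autoregression $P$ of finite order such that $\Delta_k(P,Q)\leq\eps$.
\end{theo}

The proof is completed in Section~\ref{sec:trunc}. We use twice the following \emph{tree formula} (Freidlin and Wentzell, 2012, Ch.~6, Lemma 3.1). For an irreducible Markov kernel on a finite set, the invariant probability of a state $x$ is proportional to the sum, over all spanning trees directed towards $x$, of the product of the transition probabilities along the edges.

\subsection{Some results about Gibbs distributions on a cycle}

Write $\Z_n=\Z/n\Z$, and identify $x\in E^{\Z_n}$ with a periodic sequence. Its shifts are the sequences $(x_{t-g})_t$, and its reflection is $\check x=(x_{-t})_t$. Let $P^x$ be the law of a uniformly chosen shift of $x$.

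A \emph{pair function} is a shift-invariant function on $E^{\Z_n}$ which is a polynomial of degree at most two in the coordinates of the vectors $x_t$. Average such a polynomial over the shifts and use $x_tx_t'=\mathrm{diag}(x_t)$. This shows that, up to a constant, the pair functions are exactly the functions
\begin{equation}\label{pair}
U(x)=\sum_{t\in\Z_n}d'x_t+\frac12\sum_{t\in\Z_n}\sum_{j=1}^{n-1}x_t'A_jx_{t-j},\qquad A_{n-j}=A_j'.
\end{equation}
If $N=2$, every pair function satisfies $U(\check x)=U(x)$.

Given a process $(Y_t)$, define its \emph{window} $X_t\in E^{\Z_n}$ by placing $Y_s$ at site $s\bmod n$, for $t-n<s\leq t$. Then $X_t$ can differ from $X_{t-1}$ only at site $t\bmod n$.

\begin{prop}\label{gibbs}
For the palindromic autoregression of order $n-1$ with the coefficients of (\ref{pair}), the law of $(Y_1,\ldots,Y_n)$ is proportional to $\exp(U)$.
\end{prop}

\begin{proof}
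Let $\pi$ be the probability proportional to $\exp(U)$. The terms of $U(x)$ containing $x_t$ add up to $x_t'(d+\sum_jA_jx_{t-j})$. Hence $X_t$ is obtained from $X_{t-1}$ by redrawing site $t$ from its conditional law under $\pi$, and this operation preserves $\pi$. The kernel leading from $X_0$ to $X_n$ is positive, and it preserves both $\pi$ and the law of $X_0$. These two laws therefore coincide.
\end{proof}

We next construct pair functions with prescribed minimizers. For a word $w\in E^{\Z_L}$, let $W=\{u:w_u\neq\mathbf 0\}$ and $r=|W|$. Call $w$ \emph{admissible} if $L$ is coprime to 6, $r\geq4$ and, when $N\geq3$, $w$ takes at least two nonzero values.

By Bose and Chowla (1962), for each prime $\ell$ there are $\ell$ integers in $[1,\ell^3]$ whose sums three at a time, with repetition, are all distinct. Taking $\ell\in[r,2r]$, we obtain such integers $n_u\leq8r^3$, indexed by $u\in W$. Put $s_u=18n_u$, and then add 1 to one of these numbers and 4 to another. Let $M$ be the smallest power of 6 with $M\geq500L^3$. The following properties hold.
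\begin{description}
\item[(S1)] The residue of $s_a+s_b+s_c$ modulo $M$ determines the multiset $\{a,b,c\}$. In particular, the differences $s_b-s_a$, $a\neq b$, are distinct and nonzero modulo $M$.
\item[(S2)] No difference $s_b-s_a$ equals $\pm1$ or $\pm2$ modulo $M$.
\item[(S3)] Modulo 6, one of the $s_u$ equals 1, one equals 4, and the others equal 0.
\end{description}
Set $m=LM\leq3000L^4$. Identify $t\in\Z_m$ with $(u,v)=(t\bmod L,\,t\bmod M)$, and call $u$ its column and $v$ its row. The \emph{marked word} $x^*\in E^{\Z_m}$ is defined by $x^*(u,v)=w_u$, except at the $r$ \emph{holes} $h_u=(u,s_u)$, $u\in W$, where $x^*(h_u)=\mathbf 0$.

\begin{prop}\label{ground}
Let $w$ be admissible. There is an integer-valued pair function $H$ on $E^{\Z_m}$, with $0\leq H\leq(32m^2)^4$, whose zeros are exactly the shifts of $x^*$ if $N\geq3$, and the shifts of $x^*$ and of $\check x^*$ if $N=2$.
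\end{prop}

\begin{proof}
We construct four integer-valued pair functions. Each of them vanishes at $x^*$ and is nonnegative wherever the preceding ones vanish.

\emph{Row sums.} Let $\eta_v$ be $r$ minus the number of nonzero entries in row $v$. This is an affine function of $x$. Put
$$H_1=\sum_v\eta_v(\eta_v-1)+\Big(\sum_v\eta_v-r\Big)^2,\qquad H_2=\sum_v\eta_v(\eta_{v+1}+\eta_{v+2}).$$
We have $H_1\geq0$, with equality if and only if $\eta$ is the indicator of a set $S$ of $r$ rows. In that case $H_2\geq0$, with equality if and only if no two elements of $S$ are at distance 1 or 2.

\emph{Columns.} Suppose that $H_1=H_2=0$. With the Euclidean norm, put
$$H_3=\sum_{j=1}^2\sum_v\sum_u\|x(u,v+j)-x(u,v)\|^2-4r.$$
For each $j$, there are exactly $2r$ values of $v$ with $\eta_{v+j}\neq\eta_v$, and for each of them the inner sum is at least 1. So $H_3\geq0$.

Suppose that $H_3=0$. Rows outside $S$ at distance 1 or 2 then coincide, so all rows outside $S$ are equal to one word $\tilde w$ with $r$ nonzero entries. Each row in $S$ is $\tilde w$ with one nonzero entry erased. Thus $x(u,v)=\tilde w_u-\xi(u,v)$, where $\xi$ is nonzero exactly on a set $\Lambda$ of $r$ sites, one in each row of $S$, and $\xi(u,v)=\tilde w_u$ on $\Lambda$.

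\emph{Holes.} Consider the matrices $\Gamma_x(g)=\sum_tx_tx_{t+g}'$, $g\in\Z_m$. Substitute $x=\tilde w-\xi$ in $\Gamma_x(i,j)$, where $(i,j)\in\Z_L\times\Z_M$. The three terms involving $\tilde w$ do not depend on $j$. Moreover $\Gamma_\xi(i,1)=0$, because $S$ contains no adjacent rows. Therefore
$$\Gamma_\xi(i,j)=\Gamma_x(i,j)-\Gamma_x(i,1).$$
In other words, the correlations of the holes can be read from those of $x$. Put
$$H_4=r(r-1)-\sum_{a,b\in W,\ a\neq b}w_a'\big\{\Gamma_x(h_b-h_a)-\Gamma_x(b-a,1)\big\}w_b.$$
The sum counts the ordered pairs $(t,\tilde t)$ of distinct points of $\Lambda$ such that, for some $a\neq b$,
\begin{equation}\label{match}
\tilde t-t=h_b-h_a,\qquad\xi_t=w_a,\qquad\xi_{\tilde t}=w_b.
\end{equation}
By (S1), no pair is counted twice. Hence $H_4\geq0$, with equality if and only if every pair satisfies (\ref{match}).

Suppose that $H_4=0$ and fix $t_0\in\Lambda$. The other points of $\Lambda$ are of the form $t_0+h_b-h_a$, for $r-1$ distinct couples $(a,b)$ with $a\neq b$. For two such couples $(a,b)$ and $(\tilde a,\tilde b)$, the difference of the corresponding points is again of the form $h_f-h_e$. By (S1), $\{b,\tilde a,e\}=\{a,\tilde b,f\}$ as multisets. If $b\neq\tilde b$, this forces $b=f$ and then $\tilde a=a$. So any two couples share their first or their second entry. It follows that all of them share the first entry, or all of them share the second. As there are $r-1$ couples, for some $g\in\Z_m$ we have
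$$\Lambda=\{g+h_a:a\in W\}\qquad\mbox{or}\qquad\Lambda=\{g-h_a:a\in W\}.$$
In both cases $\Lambda$ meets $r$ distinct columns. These exhaust the support of $\tilde w$, so $\xi$ determines $x$.

In the first case, (\ref{match}) gives $\xi_{g+h_a}=w_a$, and $x$ is a shift of $x^*$. In the second case, apply (\ref{match}) to the pair $(g-h_b,g-h_a)$. It gives $\xi_{g-h_b}=w_a$ for every $a\neq b$, so $w$ is constant on $W$. This is excluded if $N\geq3$. If $N=2$, it means that $x$ is a shift of $\check x^*$.

Finally, $|H_i|\leq8m^2$ for $i=1,\ldots,4$. Take $K=32m^2$ and $H=K^3H_1+K^2H_2+KH_3+H_4$. If the $H_i$ do not all vanish at $x$, the first nonzero one is at least 1 and outweighs the following ones, so that $H(x)>0$. Conversely, $H$ vanishes at the shifts of $x^*$ and, if $N=2$, at their reflections.
\end{proof}

\subsection{Application to categorical time series}

\begin{lem}\label{word}
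Let $Q$ be stationary, $k\geq1$ and $\eps\in(0,1)$. There is an admissible word, of length $100k/\eps\leq L\leq CkN^k\eps^{-3}$ with $C$ an absolute constant, whose marked word satisfies $\Delta_k(P^{x^*},Q)\leq\eps/4$.
\end{lem}

\begin{proof}
Draw $J=\lceil100N^k/\eps^2\rceil$ independent samples of length $\ell=\lceil100k/\eps\rceil$ from $Q$. The frequency of a block $y\in E^k$ within one sample lies in $[0,1]$ and has mean $Q_k(y)$, so its variance is at most $Q_k(y)$. The expected $\ell^1$ distance between the averaged frequencies and $Q_k$ is thus at most $\sum_y(Q_k(y)/J)^{1/2}\leq\eps/10$. Fix a realization for which the distance is at most $\eps/10$.

Concatenate the samples, and append between 4 and 9 nonzero letters to obtain an admissible word. The proportion of its cyclic $k$-blocks which do not lie within one sample is at most $10k/\ell\leq\eps/10$. The holes affect a proportion at most $k/M\leq\eps/100$ of the blocks.
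\end{proof}

For a stationary law $P$, the law $P_k$ is the expectation of the empirical law of the $k$-blocks of $x=(Y_1,\ldots,Y_n)$. This empirical law is within $k/n$ of $P^x_k$. Consequently, for $n\geq100k/\eps$,
\begin{equation}\label{window}
P\big(\Delta_k(P^x,Q)>\eps/4\big)\leq\eps/2\quad\Longrightarrow\quad\Delta_k(P,Q)\leq\eps.
\end{equation}
We call a stationary law reversible if it is invariant under time reversal.

\begin{theo}\label{pal}
Let $Q$ be stationary. Assume that $N\geq3$, or that $N=2$ and $Q$ is reversible. For every $k\geq1$ and $\eps\in(0,1)$, there is a palindromic logistic autoregression $P$ of order at most $C(kN^k\eps^{-3})^4$ with $\Delta_k(P,Q)\leq\eps$. Here $C$ is an absolute constant. If $N=2$, every weak limit of palindromic autoregressions is reversible.
\end{theo}

\begin{proof}
Take $x^*$ from Lemma~\ref{word} and $H$ from Proposition~\ref{ground}. Every zero $x$ of $H$ satisfies $\Delta_k(P^x,Q)\leq\eps/4$. For the shifts of $\check x^*$, this uses the reversibility of $Q$. Apply Proposition~\ref{gibbs} with $n=m$ and $U=-\beta H$. As $\beta\to\infty$, the probability that $(Y_1,\ldots,Y_m)$ is a zero of $H$ tends to 1, and (\ref{window}) gives the first assertion.

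If $N=2$, Proposition~\ref{gibbs} shows that $n$ consecutive values of a palindromic model of order $n-1$ have a law invariant under reversal. This Markov chain is therefore reversible, and reversibility is preserved by weak limits.
\end{proof}

\begin{Remark}
Under the same assumptions, $Q$ is also a weak limit of Gibbs measures on $\Z$ with translation-invariant pair interactions of finite range. Indeed, let $P$ be the equilibrium state which maximizes $h(P)-\beta\,\E_PH(Y_1,\ldots,Y_m)$, where $h$ is the entropy rate. Comparison with $P^{x^*}$ gives $\E_PH\leq\beta^{-1}\log N$, and (\ref{window}) applies for large $\beta$.
\end{Remark}

Second-order moments can be matched exactly, as in the Yule--Walker theory of linear autoregressions. No reversibility is needed here. The proof is the maximum entropy argument used for realizability problems by Kuna et al.\ (2007), combined with Proposition~\ref{gibbs}.

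\begin{prop}\label{yw}
Let $N\geq2$, and let $Q$ be a stationary law such that $Q_{k+1}$ charges every block. For all large $n$, there is a palindromic logistic autoregression of order $n-1$ which has the same mean as $Q$ and the same autocovariance matrices at lags $1,\ldots,k$.
\end{prop}

\begin{proof}
Let $\Psi(P)$ collect $\E_PY_0$ and $\E_PY_0Y_{-j}'$ for $1\leq j\leq k$. Let $\mathcal K$ be the convex set of all values of $\Psi$ on stationary laws. For stationary $R$ and small $\delta>0$, the measure $Q_{k+1}+\delta(Q_{k+1}-R_{k+1})$ is a probability whose first and last $k$ coordinates have the same law. It thus extends to a stationary Markov chain. Hence $\Psi(Q)$ lies in the relative interior of $\mathcal K$.

Let $\mathcal K_n\subset\mathcal K$ be the convex hull of $\{\Psi(P^x):x\in E^{\Z_n}\}$. If $x$ is a sample of length $n$ from $R$, then $\E\,\Psi(P^x)=\Psi(R)+O(1/n)$, uniformly in $R$. So $\Psi(Q)$ lies in the relative interior of $\mathcal K_n$ for large $n$.

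For a statistic on a finite set, every point in the relative interior of the convex hull of its values is its mean under some member of the exponential family it generates (Barndorff-Nielsen, 1978, Ch.~9). Thus $\Psi(Q)$ is the mean of $\Psi(P^x)$ under a law proportional to $\exp\langle\vartheta,\Psi(P^x)\rangle$. The exponent is a pair function of $x$, so Proposition~\ref{gibbs} concludes the proof.
\end{proof}

\section{Binary time series with a latent process}\label{sec:lat}

In this section $N=2$ and $E=\{0,1\}$. Pair functions cannot distinguish $x^*$ from its reflection, so a further mechanism is needed. We use the feedback model
\begin{equation}\label{fb}
\lambda_t=d-\varrho\lambda_{t-1}-\varrho^2\lambda_{t-2}+\sum_{j=1}^pb_jY_{t-j},\qquad0<\varrho<1.
\end{equation}
The roots of $1+\varrho z+\varrho^2z^2$ lie outside the unit disc. By Fokianos and Truquet (2019, Theorem 1 and Section 3.2), equations (\ref{link}) and (\ref{fb}) have a unique stationary solution. It is the unique stationary solution of the infinite-order model obtained by inverting the recursion, whose coefficients decay geometrically.

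\subsection{A general result}

\begin{theo}\label{bin}
For every stationary binary law $Q$, every $k\geq1$ and every $\eps\in(0,1)$, there is a model (\ref{fb}) with $p\leq C(k2^k\eps^{-3})^{40}$ whose stationary law $P$ satisfies $\Delta_k(P,Q)\leq\eps$. Here $C$ is an absolute constant.
\end{theo}

The idea is to interleave many copies of the model of Theorem~\ref{pal}. Their positions modulo 6 are tied together, so that the common position changes extremely rarely. Each copy can change its orientation much more often. On an intermediate time scale, a moving average records the position and produces a force that favors the correct orientation. We first construct the model.

Take $x^*$ from Lemma~\ref{word} and $H$ from Proposition~\ref{ground}. Let $\zeta=e^{\ii\pi/3}$, and define
$$z_j(x)=-\sum_{t\in\Z_m}x_t\zeta^{jt},\qquad x\in E^{\Z_m},\quad j=1,2.$$
Since 6 divides $M$, a sequence of period $L$ contributes nothing to these sums. Only the holes contribute to $z_j(x^*)$, and (S3) gives
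$$z_1(x^*)=r-2,\qquad z_2(x^*)=a+\ii\sqrt3,\qquad\mbox{where }a=r-3\geq1.$$
A shift by $g$ multiplies $z_j$ by $\zeta^{jg}$, and reflection conjugates it. So every zero of $H$ has a \emph{phase} $\theta\in\Z_6$ and a \emph{sign} $\sigma=\pm1$, determined by
\begin{equation}\label{phase}
z_1=(r-2)\zeta^\theta,\qquad z_2=\zeta^{2\theta}(a+\ii\sigma\sqrt3).
\end{equation}
All twelve combinations occur, and $\sigma=1$ exactly for the shifts of $x^*$.

Put $\kappa_0=\max H+4m+1$ and $\kappa=m\kappa_0+1$. Let $D$ be the smallest integer such that $D>16\kappa$ and $D\equiv1\pmod m$, and set $n=mD$. Then $n\leq Cm^{10}$ for an absolute constant $C$. A configuration $x\in E^{\Z_n}$ consists of $D$ \emph{layers} $x^\ell\in E^{\Z_m}$, $\ell\in\Z_D$, defined by $x^\ell_{t\bmod m}=x_t$ for $t\equiv\ell\pmod D$. Define
$$Z_j(x)=\frac1D\sum_\ell z_j(x^\ell)=-\frac1D\sum_{t\in\Z_n}x_t\zeta^{jt},$$
$$G(x)=\sum_\ell\Big\{H(x^\ell)+|z_1(x^\ell)-Z_1(x)|^2\Big\},\qquad V(x)=\sum_{t\in\Z_n}(x_t-x_{t+m})^2.$$
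Both $G$ and $V$ are nonnegative pair functions.

The zero set of $G$ is $\Omega=\bigcup_\theta\Omega_\theta$, where $\Omega_\theta$ consists of the configurations whose layers are all zeros of $H$ with phase $\theta$. Let $\Omega^+$ be the set of $x\in\Omega$ for which $V(x)=0$ and all signs equal 1. These are the shifts of the periodic extension of $x^*$, and each $\Omega_\theta$ contains one of them.

\begin{lem}\label{land}
\begin{enumerate}
\item Changing one site changes $G$ by at most $\kappa_0$.
\item Suppose that all layers of $x$, with at most one exception, are zeros of $H$ with the same phase. Changing one site outside the exceptional layer does not decrease $G$.
\item Every path of single-site changes from $\Omega_\theta$ to $\Omega_{\tilde\theta}$, $\tilde\theta\neq\theta$, contains a configuration with $G\geq D/4$.
\end{enumerate}
\end{lem}

\begin{proof}
A change in layer $\ell$ adds to $z_1(x^\ell)$ a number $e$ of modulus 1. The sum of squares in $G$ then changes by
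$$2\,\mathrm{Re}\big\{\overline e\,(z_1(x^\ell)-Z_1(x))\big\}+1-1/D.$$
Since $|z_1|\leq m$, the first point follows. In the situation of the second point, $|z_1(x^\ell)-Z_1(x)|\leq2m/D$. The displayed quantity is then at least $1-(4m+1)/D\geq0$, and $H(x^\ell)=0$ cannot decrease.

For the third point, let $\delta(x)$ be the distance from $Z_1(x)$ to the set of the six points $(r-2)\zeta^\theta$. Each layer either has $H\geq1$ or has $z_1$ in this set. Hence $G\geq D\min(1,\delta^2)$. The six points are at mutual distance at least 2, and $Z_1$ moves by at most 1 at each step. So $\delta\geq1/2$ somewhere along the path.
\end{proof}

The model depends on two parameters $\beta,\gamma>0$. Put $T=\lceil e^{\beta\kappa}\rceil$ and $\varrho=1-T^{-3}$. For a complex number $\omega$, let
$$U_\omega(x)=-\beta G(x)-\gamma V(x)+\gamma D\,\mathrm{Im}\big(Z_2(x)\overline\omega\big).$$
Let $X_t$ be the window of length $n$, and introduce the latent variable
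$$\omega_t=(1-\varrho)\sum_{j\geq0}\varrho^jZ_2(X_{t-j}),\qquad|\omega_t|\leq m.$$
We draw $Y_t$ from the conditional law of site $t\bmod n$, given the other sites of $X_{t-1}$, under the law proportional to $\exp(U_{\omega_{t-1}})$. As in Proposition~\ref{gibbs}, this means that
$$\lambda_t=d_0+\sum_{j=1}^{n-1}a_jY_{t-j}-\gamma\,\mathrm{Im}\,\psi_t,\qquad\psi_t=\zeta^{2t}\,\overline{\omega_{t-1}},$$
where $d_0$ and the $a_j$ are the coefficients of the pair function $-\beta G-\gamma V$. The definition of $\omega_t$ gives
$$\psi_t=\varrho\zeta^2\psi_{t-1}-\frac{1-\varrho}D\sum_{j=1}^n\zeta^{2j}Y_{t-j}.$$
Thus $\lambda_t$ is a time-invariant affine function of the past. Let $B$ be the lag operator, and apply the real filter
$$(1-\varrho\zeta^2B)(1-\varrho\zeta^{-2}B)=1+\varrho B+\varrho^2B^2$$
to $\lambda_t$. We obtain a model of the form (\ref{fb}) with $p=n+1$, which satisfies the bound on $p$ in Theorem~\ref{bin}.

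\begin{proof}[Proof of Theorem~\ref{bin}]
Let $(Y_t)$ be the stationary solution. We show that, for fixed $\gamma$,
\begin{equation}\label{goal}
\limsup_{\beta\to\infty}\P(X_0\notin\Omega^+)\leq2^ne^{-\gamma/2}.
\end{equation}
Since $n$ does not depend on $\gamma$ or $\beta$, the theorem then follows from (\ref{window}), by choosing first $\gamma$ and then $\beta$ large.

Below, $c$ and $C$ denote positive constants which may depend on $x^*$, $D$ and $\gamma$, but not on $\beta$, and $o(1)$ refers to $\beta\to\infty$. A \emph{sweep} consists of updating the sites $1,\ldots,n$ in this order. By stationarity, all the $X_{sn}$, $s\in\Z$, have the same law, and so do all the $G(X_t)$, $t\in\Z$.

\medskip\noindent
\emph{Step 1: the window has low energy.} Let $R$ be the kernel of a sweep of the Gibbs sampler for $-\beta G$. It is positive, and its invariant law is bounded by $e^{-\beta G}$, because $G$ has a zero. The log-odds $\lambda_t$ differ from those of this sampler by at most $C$. So the probability of each outcome of each update is multiplied by a factor in $[c,C]$. It follows that the kernel
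$$\tilde R(x,\tilde x)=\P(X_n=\tilde x\mid X_0=x)$$
satisfies $cR\leq\tilde R\leq CR$. The law of $X_0$ is invariant for $\tilde R$, although the windows do not form a Markov chain. Applying the tree formula to $R$ and $\tilde R$, we get
$$\P(X_0=x)\leq Ce^{-\beta G(x)},\qquad x\in E^{\Z_n}.$$
In particular, $\P(X_t\notin\Omega)=o(1)$ uniformly in $t$. Let $\mathcal B$ be the event that $G(X_t)\geq D/4$ for some $|t|\leq T^4$. Since $D>16\kappa$,
$$\P(\mathcal B)\leq CT^4e^{-\beta D/4}=o(1).$$
By Lemma~\ref{land}, outside $\mathcal B$ at most one of the sets $\Omega_\theta$ is visited during $[-T^4,T^4]$.

\medskip\noindent
\emph{Step 2: the latent variable records the phase.} By (\ref{phase}), $Z_2$ maps $\Omega_\theta$ into the segment
$$I_\theta=\big\{\zeta^{2\theta}(a+\ii y):|y|\leq\sqrt3\big\}.$$
Outside $\mathcal B$, if $X_0\in\Omega_\theta$, convexity of $I_\theta$ gives
$$\mathrm{dist}(\omega_0,I_\theta)\leq2m\Big\{\varrho^{T^4}+(1-\varrho)\sum_{j\geq0}\varrho^j\mathbf 1_{\{X_{-j}\notin\Omega\}}\Big\}.$$
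The right-hand side has expectation $o(1)$, by Step 1 and because $\varrho^{T^4}\leq e^{-T}$. Hence, with probability $1-o(1)$, the couple $(X_0,\omega_0)$ belongs to one of the disjoint sets
$$\mathcal A_\theta=\big\{(x,\omega):x\in\Omega_\theta,\ \mathrm{dist}(\omega,I_\theta)\leq(4mD)^{-1}\big\}.$$

\medskip\noindent
\emph{Step 3: with the latent variable frozen, the correct orientation is selected.} Fix $\theta$, and fix $\omega$ within distance $(4mD)^{-1}$ of $I_\theta$. All estimates in this step are uniform in $\omega$. Let $\pi_\omega$ be the law proportional to $\exp(U_\omega)$, and let $R_\omega$ be the kernel of a sweep of its Gibbs sampler. Let $f_\theta$ be the indicator of $\Omega_\theta\setminus\Omega^+$, and put
$$\varphi=\frac1T\sum_{s=0}^{T-1}R_\omega^sf_\theta.$$
We claim that
\begin{equation}\label{frozen}
\varphi(x)\leq2^ne^{-\gamma/2}+o(1),\qquad x\in\Omega_\theta.
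\end{equation}

Suppose first that $\omega=\zeta^{2\theta}(a+\ii y)\in I_\theta$. If $x\in\Omega_\theta$ has layers of signs $\sigma_\ell$, then
$$U_\omega(x)=-\gamma V(x)+\gamma a\sqrt3\sum_\ell\sigma_\ell-\gamma Day.$$
The last term does not depend on $x$. So the value of $U_\omega$ on $\Omega_\theta\cap\Omega^+$ exceeds its values on $\Omega_\theta\setminus\Omega^+$ by at least $\gamma$. Moving $\omega$ by $(4mD)^{-1}$ changes each value by at most $\gamma/4$. For all the $\omega$ under consideration, we thus have
\begin{equation}\label{weight}
\pi_\omega(f_\theta)\leq2^ne^{-\gamma/2}\pi_\omega(\Omega_\theta).
\end{equation}

Next, let $x,\tilde x\in\Omega_\theta$ differ in one layer only, and consider the sweep which leads from $x$ to $\tilde x$. By the first point of Lemma~\ref{land}, each of the $m$ updates in that layer has probability at least $ce^{-\beta\kappa_0}$. Each other update leaves its site unchanged, which has probability at least $c$ by the second point. Moreover $\pi_\omega(x)\geq c$, because $x$ minimizes $G$. Hence
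$$\pi_\omega(x)R_\omega(x,\tilde x)\geq ce^{-\beta(\kappa-1)}.$$
On the other hand, $0\leq\varphi\leq1$ and $|\varphi-R_\omega\varphi|\leq1/T$. The invariance of $\pi_\omega$ gives
$$\sum_{x,\tilde x}\pi_\omega(x)R_\omega(x,\tilde x)\big(\varphi(x)-\varphi(\tilde x)\big)^2=2\pi_\omega\big(\varphi(\varphi-R_\omega\varphi)\big)\leq2/T\leq2e^{-\beta\kappa}.$$
Therefore $|\varphi(x)-\varphi(\tilde x)|\leq Ce^{-\beta/2}$ for our two configurations. Any two elements of $\Omega_\theta$ are joined by at most $D$ such changes of a layer, so the oscillation of $\varphi$ on $\Omega_\theta$ is $o(1)$. For $x\in\Omega_\theta$, we deduce that
$$\pi_\omega(\Omega_\theta)\big(\varphi(x)-o(1)\big)\leq\pi_\omega(\varphi)=\pi_\omega(f_\theta).$$
Together with (\ref{weight}), this proves (\ref{frozen}).

\medskip\noindent
\emph{Step 4: conclusion.} For $0\leq t\leq nT$, we have $|\omega_t-\omega_0|\leq2m(1-\varrho)t\leq CT^{-2}$. Given $\mathcal F_0$, couple the process, update by update, with the Gibbs sampler for $U_{\omega_0}$ started from $X_0$. As long as the two agree, their log-odds differ by at most $CT^{-2}$. So they agree during $T$ sweeps with probability at least $1-C/T$.

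For large $\beta$ we have $nT\leq T^4$. Steps 1 and 2 then give
$$\P(X_0\notin\Omega^+)=\frac1T\sum_{s=0}^{T-1}\P(X_{sn}\notin\Omega^+)\leq\sum_\theta\E\Big[\mathbf 1_{\mathcal A_\theta}(X_0,\omega_0)\,\frac1T\sum_{s=0}^{T-1}f_\theta(X_{sn})\Big]+o(1).$$
By the coupling and (\ref{frozen}), the right-hand side is at most $2^ne^{-\gamma/2}+o(1)$. This is (\ref{goal}).
\end{proof}

\subsection{Application to models of finite order}\label{sec:trunc}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $\eps<1$. For $N\geq3$, apply Theorem~\ref{pal}. For $N=2$, let $P$ be given by Theorem~\ref{bin} with $\eps/2$ in place of $\eps$, and write its log-odds as $\tilde d+\sum_{j\geq1}\tilde a_jY_{t-j}$. Let $P^{(p)}$ be the logistic autoregression obtained by truncating this series at lag $p$.

The transition probabilities of $P^{(p)}$ converge uniformly to those of $P$, which are continuous functions of the past. Hence every weak limit point of $(P^{(p)})$ is a stationary solution of the infinite-order model. By uniqueness and compactness, $P^{(p)}\to P$. So $\Delta_k(P^{(p)},Q)\leq\eps$ for large $p$.
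\end{proof}

\begin{Remark}
The truncation may require a very large order, and our polynomial bound for general binary series concerns only model (\ref{fb}). The proofs use the logistic link through Proposition~\ref{gibbs}, and we make no claim about probit models. We also leave open whether every positive stationary law of $k$ observations is attained exactly.
\end{Remark}

\section{Statistical consequences and limits of the approximation}\label{sec:stat}

\subsection{Application to goodness-of-fit testing}

Theorem~\ref{main} yields an impossibility result of the type introduced by Bahadur and Savage (1956).

\begin{cor}\label{test}
Let $\tau:E^k\to[0,1]$ be a test based on $k$ observations. If $\E_P\tau\leq\alpha$ for every logistic autoregression $P$ of finite order, then $\E_Q\tau\leq\alpha$ for every stationary law $Q$.
\end{cor}

\begin{proof}
We have $|\E_P\tau-\E_Q\tau|\leq\Delta_k(P,Q)$, which can be made arbitrarily small.
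\end{proof}

Thus a goodness-of-fit test with nontrivial power must restrict the null hypothesis, for instance by bounding the order. This is so even when the alternative is the second-order chain of the Introduction.

\subsection{The order of the approximating model}

The exponential dependence on $k$ in Theorem~\ref{pal} cannot be removed.

\begin{prop}\label{order}
Let $N\geq2$. There is $c>0$, depending only on $N$, with the following property. For every large $k$, there is a stationary Markov chain $Q$ of order $k-1$ such that $\Delta_k(P,Q)>(2N^2)^{-1}$ for all logistic autoregressions $P$ of order at most $cN^{k/2}$.
\end{prop}

\begin{proof}
Let $J=N^{k-2}$ and $\chi=\mathbf 1_{\{e_1\}}-\mathbf 1_{\{\mathbf 0\}}$. For a vector of signs $\sigma=(\sigma_z)_{z\in E^{k-2}}$, put
$$Q^\sigma_k(y,z,\tilde y)=N^{-k}\big(1+\sigma_z\chi(y)\chi(\tilde y)\big).$$
The first and the last $k-1$ coordinates are uniform under this law, so it extends to a stationary Markov chain $Q^\sigma$. Let
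$$S_z(P)=\sum_{y,\tilde y\in E}\chi(y)\chi(\tilde y)P_k(y,z,\tilde y).$$
Then $S_z(Q^\sigma)=4N^{-k}\sigma_z$. If $\Delta_k(P,Q^\sigma)\leq(2N^2)^{-1}$, the sign of $S_z(P)$ therefore differs from $\sigma_z$ for at most $J/4$ words $z$.

Set $p=\lfloor cN^{k/2}\rfloor$, which is at least $k$ for large $k$. Suppose that every $Q^\sigma$ is within $(2N^2)^{-1}$ of a model of order $p$. By Hoeffding's inequality, a given sign pattern is within Hamming distance $J/4$ of at most $2^Je^{-J/8}$ vectors $\sigma$. So the vector $(S_z(P))_z$ takes at least $e^{J/8}$ sign patterns as $P$ ranges over the models of order $p$.

These models have $\nu\leq N^2p$ parameters. Take their exponentials as variables. Each transition probability of the chain on $E^p$ is then a ratio of polynomials of degree at most $p+1$, with a positive denominator that depends only on the starting state. By the tree formula, $S_z(P)$ has the sign of a polynomial of degree at most $\delta=(p+1)N^p$.

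Now $J\geq\nu$ real polynomials of degree at most $\delta$ in $\nu$ variables have at most $(8e\delta J/\nu)^\nu$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). For large $k$, we obtain $N^{k-2}\leq Cp^2$, with $C$ depending only on $N$. This is a contradiction if $c$ is small.
\end{proof}

\subsection{The entropy rate}

The last result shows that Theorem~\ref{main} does not extend to topologies in which the entropy rate $h$ is continuous.

\begin{prop}\label{entropy}
Let $Q$ be a stationary Markov chain of order $k$ with positive transition probabilities, and suppose that $Q$ is not a logistic autoregression of order $k$. If logistic autoregressions $P^{(j)}$ of finite order converge weakly to $Q$, then $\limsup_jh(P^{(j)})<h(Q)$.
\end{prop}

\begin{proof}
Let $q$ be the transition kernel of $Q$. Let $\delta_j$ be the expectation, under $P^{(j)}$, of the Kullback--Leibler divergence of the conditional law of $Y_0$ given the past from the law given by $q$. Then
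$$0\leq\delta_j=-h(P^{(j)})-\E_{P^{(j)}}\log q(Y_0\mid Y_{-1},\ldots,Y_{-k})=h(Q)-h(P^{(j)})+o(1).$$
If the conclusion fails, then $\delta_j\to0$ along a subsequence.

By the chain rule, for each $j$ there is a past $(y_t)_{t\leq0}$ given which the two conditional laws of $(Y_1,\ldots,Y_{k+1})$ have divergence at most $(k+1)\delta_j$. Under $Q$, all blocks have conditional probability bounded away from zero. Pinsker's inequality then shows that the log-odds of $Y_{k+1}$ under $P^{(j)}$, given this past and $(Y_1,\ldots,Y_k)$, converge along the subsequence to those under $Q$.

The former are affine functions of $(Y_1,\ldots,Y_k)$, and the affine functions on $E^k$ form a closed subspace. So the log-odds of $Q$ are affine, contrary to the assumption.
\end{proof}

In particular, such a chain is not a limit of logistic autoregressions in Ornstein's $\bar d$ distance, for which the entropy rate is continuous (Shields, 1996). Its finite-dimensional distributions can be reproduced to any accuracy, but only by models which are more predictable from their distant past than the chain itself.

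\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

Bickel, P. J. and P. B\"uhlmann (1996). What is a linear process? \emph{Proc. Natl. Acad. Sci. USA} 93, 12128--12131.

Bickel, P. J. and P. B\"uhlmann (1997). Closure of linear processes. \emph{J. Theoret. Probab.} 10, 445--479.

Bose, R. C. and S. Chowla (1962). Theorems in the additive theory of numbers. \emph{Comment. Math. Helv.} 37, 141--147.

Cosnard, M., D. Moumida, E. Goles and T. de St.~Pierre (1988). Dynamical behavior of a neural automaton with memory. \emph{Complex Systems} 2, 161--176.

De las Cuevas, G. and T. S. Cubitt (2016). Simple universal models capture all classical spin physics. \emph{Science} 351, 1180--1183.

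Debaly, Z. M. and L. Truquet (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. \emph{Econometric Theory} 37, 1135--1172.

Deza, M. M. and M. Laurent (1997). \emph{Geometry of Cuts and Metrics}. Springer.

Doron-Arad, I., I. Mehalel and E. Mossel (2026). Stochastic autoregressive learning. arXiv:2608.07224.

Doukhan, P., M. H. Neumann and L. Truquet (2023). Stationarity and ergodic properties for some observation-driven models in random environments. \emph{Ann. Appl. Probab.} 33, 5145--5170.

Fokianos, K. and L. Truquet (2019). On categorical time series models with covariates. \emph{Stochastic Process. Appl.} 129, 3446--3462. arXiv:1709.09372.

Freidlin, M. I. and A. D. Wentzell (2012). \emph{Random Perturbations of Dynamical Systems} (3rd ed.). Springer.

Geman, S. and D. Geman (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 6, 721--741.

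Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.

Goldstein, S., T. Kuna, J. L. Lebowitz and E. R. Speer (2017). Translation invariant extensions of finite volume measures. \emph{J. Stat. Phys.} 166, 765--782.

Joshi, N., G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro (2025). A theory of learning with autoregressive chain of thought. \emph{Conference on Learning Theory}. arXiv:2503.07932.

Kaufmann, H. (1987). Regression models for nonstationary categorical time series: asymptotic estimation theory. \emph{Ann. Statist.} 15, 79--98.

Kedem, B. and K. Fokianos (2002). \emph{Regression Models for Time Series Analysis}. Wiley.

Kuna, T., J. L. Lebowitz and E. R. Speer (2007). Realizability of point processes. \emph{J. Stat. Phys.} 129, 417--439.

Loh, I. (2024). Approximation with ergodic processes and testability. \emph{J. Appl. Probab.}, published online January 2024.

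Malach, E. (2024). Auto-regressive next-token predictors are universal learners. \emph{International Conference on Machine Learning}.

Moysiadis, T. and K. Fokianos (2014). On binary and categorical time series models with feedback. \emph{J. Multivariate Anal.} 131, 209--228.

Parthasarathy, K. R. (1961). On the category of ergodic measures. \emph{Illinois J. Math.} 5, 648--656.

Shields, P. C. (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society.

Truquet, L. (2020). Coupling and perturbation techniques for categorical time series. \emph{Bernoulli} 26, 3249--3279.

van Enter, A., H. Koivusalo and J. Miekisz (2020). Sturmian ground states in classical lattice-gas models. \emph{J. Stat. Phys.} 178, 832--844.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\par}
\end{document}
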